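# Spurious solutions in independent mechanism analysis: one identity suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear independent component analysis admits spurious solutions, which fit the data without recovering the sources. The two main theorems of Gresele et al. (2021) state that the contrast of independent mechanism analysis is strictly positive on two standard families of such solutions: the Darmois construction and the rotated-Gaussian automorphisms. We derive both theorems from one classical identity. If a Jacobian has orthogonal columns, then its inverse is a rescaled transpose. The first theorem follows by looking at which entries vanish, and the second by cancelling one nonzero entry. The argument uses only first derivatives, and it also determines exactly which rotations escape detection.

## 1 Introduction

Independent component analysis (ICA) seeks to recover independent sources from observed mixtures [2]. For nonlinear mixtures, independence alone cannot achieve this. The Darmois construction [3, 4] and measure-preserving automorphisms [4, 5] both produce independent components which may still mix the true sources.

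Gresele et al. [1] proposed *independent mechanism analysis* (IMA), which additionally asks the Jacobian of the mixing to have orthogonal columns. A contrast $C_{\rm IMA}$ measures violations of this requirement. Their two main theorems [1, §4.3] show that it is positive on Darmois solutions whenever the observations are dependent, and on suitable automorphisms composed with a conformal mixing. The theorems are proved by separate arguments, and were later extended to observations on manifolds [6].

**Motivating example.** Consider the triangular model $x_1=y_1$, $x_2=by_1+y_2$. Changing $y_1$ moves the observation in the direction $(1,b)$. On the other hand, the gradient of $y_1$ as a function of the observation is $(1,0)$. In an orthogonal coordinate system these two directions must agree, so $b=0$.

**Our approach.** We make this comparison in general. Rather than computing inner products of Jacobian columns, we compare one entry of the Jacobian with the transposed entry of its inverse. The comparison is easy for both families of spurious solutions, because the inverse of each map has the same form as the map itself.

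**Contributions.**

- We give short, self-contained proofs of both main theorems of [1] from a single identity (§3, Appendix A).
- We sharpen the second theorem to a necessary and sufficient condition (Corollary 3.4).
- We show that a smoothness property used in [1] for the first theorem is a necessary convention, and does not follow from smoothness of the generative model (Appendix B).

## 2 Background and preliminaries

### 2.1 Nonlinear ICA and its spurious solutions

The generative model is

$$\mathbf x=\mathbf f(\mathbf s),\qquad p_{\mathbf s}(\mathbf s)=\prod_{i=1}^n p_i(s_i). \tag{1}$$

Here $\mathbf f$ is a smooth diffeomorphism of $\mathbb R^n$, and each $p_i$ is a smooth density whose support is an interval with interior $I_i$.

**Definition 2.1 (Darmois solution).** Let $g^{\rm D}_i(\mathbf x)=\mathbb P(X_i\le x_i\mid \mathbf x_{1:i-1})$. Solving $\mathbf g^{\rm D}(\mathbf x)=\mathbf y$ one coordinate at a time, by conditional quantiles, defines the inverse $\mathbf f^{\rm D}$ on $(0,1)^n$. The Darmois solution is $(\mathbf f^{\rm D},p_{\mathbf u})$, where $p_{\mathbf u}$ is the uniform density.

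By construction, $\mathbf f^{\rm D}(\mathbf u)$ has the law of $\mathbf x$ when $\mathbf u\sim p_{\mathbf u}$, and

$$g^{\rm D}_i\ \text{depends only on } \mathbf x_{1:i},\qquad f^{\rm D}_i\ \text{depends only on }\mathbf y_{1:i}. \tag{2}$$

As in [1], Darmois solutions are treated as smooth invertible models. We only need $\mathbf f^{\rm D}$ to be a $C^1$ diffeomorphism onto its image; see Appendix B for the role of this convention. Other Darmois solutions arise by reordering the $x_i$, which amounts to relabelling.

For the second family, let $F_i$ and $\Phi$ be the distribution functions of $s_i$ and of a standard Gaussian. Put $\sigma_i=\Phi^{-1}\circ F_i$. This is a $C^1$ increasing bijection $I_i\to\mathbb R$, and $\sigma_i'>0$ wherever $p_i>0$. The vector $\boldsymbol\sigma(\mathbf s)=(\sigma_i(s_i))_i$ is standard Gaussian.

**Definition 2.2 (Rotated-Gaussian automorphism).** For $\mathbf R=(r_{ij})\in O(n)$, let $\mathbf a^{\mathbf R}=\boldsymbol\sigma^{-1}\circ\mathbf R\circ\boldsymbol\sigma$.

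Since $\mathbf R$ preserves the standard Gaussian law, $\mathbf a^{\mathbf R}(\mathbf s)$ has the law of $\mathbf s$. Hence $(\mathbf f\circ\mathbf a^{\mathbf R},p_{\mathbf s})$ fits the same data as $(\mathbf f,p_{\mathbf s})$.

### 2.2 Independent mechanism analysis

**Definition 2.3 (IMA contrast [1]).** Suppose the Jacobian $\mathbf J$ of a map $\mathbf h$ exists and is invertible $p$-almost surely, and denote its columns by $\mathbf w_1,\dots,\mathbf w_n$. Then

$$C_{\rm IMA}(\mathbf h,p)=\mathbb E_p\Big[\sum_{j=1}^n\log\|\mathbf w_j\|-\log|\det\mathbf J|\Big].$$

**Definition 2.4 (Conformal map).** A diffeomorphism is conformal if its Jacobian at every point is a nonzero multiple of an orthogonal matrix.

## 3 Ruling out spurious solutions by reciprocity

The full proofs of the following results are in Appendix A.

### 3.1 The reciprocity identity

In orthogonal coordinates, each coordinate line runs along the gradient of the corresponding coordinate function. We use this classical fact in the following form.

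**Lemma 3.1 (Reciprocity).** *In the setting of Definition 2.3:*

*(i) $C_{\rm IMA}(\mathbf h,p)$ is nonnegative and depends only on the angles between the columns of $\mathbf J$. It vanishes if and only if they are almost surely orthogonal.*

*(ii) If it vanishes, then almost surely*

$$\mathbf J_{ij}=\|\mathbf w_j\|^2\,(\mathbf J^{-1})_{ji}\qquad\text{for all } i,j. \tag{3}$$

Thus the $i$-th observation responds to the $j$-th source exactly when the $j$-th reconstructed source responds to the $i$-th observation.

### 3.2 Darmois solutions

**Theorem 3.2 (First main theorem of [1]).** *Assume (1), and suppose that $x_i$ and $x_j$ are dependent for some $i\ne j$. Then every Darmois solution satisfies $C_{\rm IMA}(\mathbf f^{\rm D},p_{\mathbf u})>0$.*

In particular, the contrast separates Darmois solutions from any solution obeying the IMA principle. The reason is that, by (2), the left side of (3) vanishes above the diagonal and the right side vanishes below it.

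### 3.3 Rotated-Gaussian automorphisms

**Theorem 3.3 (Second main theorem of [1]).** *Assume (1) with $\mathbf f$ conformal, and let $\mathbf R\in O(n)$. Suppose that some $s_i$ is non-Gaussian and $\mathbf R^\top\mathbf e_i\notin\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Then $C_{\rm IMA}(\mathbf f\circ\mathbf a^{\mathbf R},p_{\mathbf s})>0$.*

The signs are implicit in [1], whose proof uses two nonzero entries in row $i$. They are needed, since $\mathbf R=-\mathbf I$ gives an element-wise automorphism and zero contrast.

Here (3) forces two independent random variables to be equal, and therefore constant. The same step identifies all cases of zero contrast.

**Corollary 3.4.** *Assume (1) with $\mathbf f$ conformal. Then $C_{\rm IMA}(\mathbf f\circ\mathbf a^{\mathbf R},p_{\mathbf s})=0$ if and only if, whenever $r_{ij}r_{kj}\neq0$ with $i\ne k$, the sources $s_i$ and $s_k$ are Gaussian with equal variances.*

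## 4 Discussion

**Comparison with the original proofs.** For Theorem 3.2, the argument in [1, App. C] writes out the Darmois Jacobian, inverts it, and evaluates the contrast of a triangular matrix in a separate lemma. Here those steps are replaced by inspecting the two sides of (3). The final passage from a diagonal Jacobian to independence is the same. That proof was already elementary, so the saving is modest.

The saving is larger for Theorem 3.3. The original proof first establishes and applies the invariance of the contrast under reparametrisation. It then expands a Gram matrix and extends its diagonality to every point. Finally, it finds an interval on which a derivative is strictly monotone, and uses this to show that an $n$-term sum cannot vanish identically. None of these steps is needed here. Our proof also uses only continuity of the $p_i$ on $I_i$, and permits them to have zeros.

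**Origin of the ingredients.** Part (i) of Lemma 3.1 is Hadamard's inequality, also used in [1]. Identity (3) belongs to the classical theory of curvilinear coordinates [9], and related descriptions of orthogonal flows appear in [10]. The map $\boldsymbol\sigma$ is used in [1], as is the fact that it is affine only for Gaussian sources. Our last step resembles the Hessian proofs of linear identifiability [11, 12], in which a rotation preserves diagonality only if it mixes equal eigenvalues. Our contribution is to reduce both theorems to (3); we have not found this reduction in the literature.

**Manifolds and identifiability.** Ghosh et al. [6] define the contrast for tall Jacobians. It still depends only on the angles between columns, so our proof of Theorem 3.3 also gives their version for conformal maps onto manifolds. Buchholz et al. [7] prove identifiability within the conformal class using rigidity theorems. Simon et al. [8] study general orthogonal Jacobians under further hypotheses, including analyticity. We use none of these results and make no general identifiability claim.

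**Conclusion.** A vanishing IMA contrast ties each entry of the mixing Jacobian to one entry of the unmixing Jacobian. This relation suffices to exclude both standard families of spurious solutions.

---

# Appendix

**Overview.** Appendix A contains the complete proofs. Appendix B discusses the smoothness convention for Darmois solutions, and is not used in the proofs.

## A Proofs

### A.1 Proof of Lemma 3.1

(i) Let $\mathbf G$ be the Gram matrix of the unit vectors $\mathbf w_j/\|\mathbf w_j\|$. The integrand in Definition 2.3 equals $-\frac12\log\det\mathbf G$. The eigenvalues of $\mathbf G$ are positive and sum to $n$. By the AM–GM inequality, $\det\mathbf G\le1$, with equality exactly when $\mathbf G=\mathbf I$.

(ii) Orthogonality means $\mathbf J^\top\mathbf J=\operatorname{diag}(\|\mathbf w_j\|^2)$. Multiplying on the right by $\mathbf J^{-1}$ gives (3). ∎

### A.2 Proof of Theorem 3.2

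Suppose the contrast is zero. Then (3) reads

$$\frac{\partial f^{\rm D}_i}{\partial y_j}=\|\mathbf w_j\|^2\,\frac{\partial g^{\rm D}_j}{\partial x_i}\circ\mathbf f^{\rm D}$$

almost everywhere on the cube, and hence everywhere by continuity. By (2), the left side is zero for $i<j$ and the right side is zero for $i>j$. Thus each $f^{\rm D}_i$ depends on $y_i$ alone. So $\mathbf x$ has the law of $(f^{\rm D}_1(u_1),\dots,f^{\rm D}_n(u_n))$, whose components are independent. This contradicts the hypothesis. ∎

### A.3 Proof of Theorem 3.3

Row $i$ of $\mathbf R$ is a unit vector which is not a signed basis vector, so it has an entry with $0<|r_{ij}|<1$. Column $j$ is also a unit vector, so $r_{kj}\neq0$ for some $k\ne i$.

Since $\mathbf f$ preserves angles, Lemma 3.1(i) gives $C_{\rm IMA}(\mathbf f\circ\mathbf a^{\mathbf R},p_{\mathbf s})=C_{\rm IMA}(\mathbf a^{\mathbf R},p_{\mathbf s})$. Suppose this is zero.

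Let $\mathbf t=\mathbf a^{\mathbf R}(\mathbf s)$, which has the law of $\mathbf s$, and let $\mathbf D(\mathbf s)=\operatorname{diag}(\sigma_m'(s_m))$. Almost surely, $\mathbf D(\mathbf s)$ and $\mathbf D(\mathbf t)$ have positive diagonals, and the Jacobian of $\mathbf a^{\mathbf R}$ satisfies

$$\mathbf J=\mathbf D(\mathbf t)^{-1}\mathbf R\,\mathbf D(\mathbf s),\qquad \mathbf J^{-1}=\mathbf D(\mathbf s)^{-1}\mathbf R^\top\mathbf D(\mathbf t). \tag{4}$$

Identity (3) therefore reads

$$r_{ij}\,\frac{\sigma_j'(s_j)}{\sigma_i'(t_i)}=\|\mathbf w_j\|^2\,r_{ij}\,\frac{\sigma_i'(t_i)}{\sigma_j'(s_j)}.$$

Cancelling $r_{ij}$, and doing the same with $k$ in place of $i$, gives

$$\sigma_i'(t_i)=\frac{\sigma_j'(s_j)}{\|\mathbf w_j\|}=\sigma_k'(t_k)\qquad\text{almost surely.}$$

The two outer random variables are independent and equal, so they are almost surely a constant $c>0$. The function $\sigma_i'$ is continuous, and every open subinterval of $I_i$ has positive probability. Hence $\sigma_i'=c$ throughout $I_i$. The standard Gaussian variable $\sigma_i(s_i)$ thus has the form $cs_i+b$, so $s_i$ is Gaussian. This contradicts the hypothesis. ∎

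### A.4 Proof of Corollary 3.4

Suppose the contrast is zero and $r_{ij}r_{kj}\ne0$ with $i\neq k$. The argument in A.3 gives $\sigma_i'\equiv c$ and $\sigma_k'\equiv c$. Both sources are therefore Gaussian with variance $c^{-2}$.

Conversely, a Gaussian source of variance $v$ has $\sigma_i'\equiv v^{-1/2}$. Under the stated condition, the diagonal entries of $\mathbf D(\mathbf t)$ thus agree on the support of each column of $\mathbf R$. By (4), each column of $\mathbf J$ is a multiple of the corresponding column of $\mathbf R$. The columns of $\mathbf J$ are then orthogonal, and $\mathbf f$ preserves this orthogonality. ∎

## B On the smoothness of Darmois solutions

The proof in A.2 also works if $\mathbf f^{\rm D}$ is only locally bi-Lipschitz. Indeed, a locally Lipschitz function on a cube does not depend on a variable in which its derivative vanishes almost everywhere.

Some regularity is nevertheless required. The proof in [1] infers smoothness of $\mathbf f^{\rm D}$ from that of $\mathbf f$ and $p_{\mathbf s}$. The following example shows that this inference can fail. It also shows that Theorem 3.2 would be false if it admitted discontinuous Darmois maps, with Jacobians taken almost everywhere.

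**Example B.1.** Let $n=2$ and let $p_2$ be standard Gaussian. Let $p_1$ be a smooth even density, positive away from $0$, with $F_1(s)-\frac12=\exp(-e^{1/s})$ for small $s>0$. The map $\Psi(\mathbf s)=(F_1(s_1)-\frac12,\Phi(s_2))$ sends $\{s_1>0\}$ diffeomorphically onto $Q=(0,\frac12)\times(0,1)$, and carries $p_{\mathbf s}$ to Lebesgue measure.

Choose a nonzero smooth function $\kappa$ with compact support in $(0,1)$. Choose a smooth $\chi$ with $\chi(u)=u$ near $0$ and $\chi=0$ near $\frac12$. Let $\psi\neq\mathrm{id}$ be the time-one map of $\dot v=\kappa(v)$. Let $T$ be the time-one map of the divergence-free field $(-\chi(u)\kappa'(v),\,\chi'(u)\kappa(v))$. Then $T$ is an area-preserving diffeomorphism of $Q$, and $T(u,v)=(u/\psi'(v),\psi(v))$ for small $u$, uniformly in $v$.

With $B(u,v)=(u,\psi^{-1}(v))$, define

$$\mathbf f=\Psi^{-1}\circ B\circ T\circ\Psi\ \text{ on }\{s_1>0\},\qquad \mathbf f=\mathrm{id}\ \text{ on }\{s_1\le0\}.$$

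For small $s_1>0$ we have $f_2=s_2$ and

$$f_1=\frac{s_1}{1+s_1\log\big(1+e^{-1/s_1}\log\psi'(\Phi(s_2))\big)}.$$

Thus $\mathbf f$ agrees with the identity to infinite order along $s_1=0$, and is a smooth diffeomorphism of $\mathbb R^2$.

Because $T$ preserves area, $x_1$ has density $p_1$. The conditional distribution function of $x_2$ is $\Phi$ for $x_1<0$ and $\psi\circ\Phi$ for $x_1>0$, so the observations are dependent. Yet $\mathbf f^{\rm D}$ is element-wise on each side of the line $y_1=\frac12$, across which it jumps. Its Jacobian is diagonal almost everywhere, and the resulting contrast is zero.
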